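# Sequential Calibration of Binary Classifiers Without Sorting: The Comparison Cost of the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many score comparisons are needed to maintain the threshold that minimizes the classification error. Let $h_k$ be the excess error of the threshold placed just after the $k$-th smallest of $N$ scores. For every dataset arriving in random order, the optimal expected number of comparisons is $\sum_k\log_2\frac{N+1}{1+h_k}\pm O(N)$. A sequential algorithm that is always correct attains this number. No algorithm that is always correct does better, even if it works in batch and is designed for the dataset. The cost per sample is constant under a mild margin condition, and it is half the cost of sorting for purely random labels. If a failure probability $\delta$ is allowed on independent samples, the optimal cost per sample for the worst distribution is $\log_2\ln(1/\delta)\pm O(1)$, for $2\le\ln(1/\delta)\le N^{1/3}$.

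## I. Introduction

### A. Preliminaries

A calibration map converts the scores of a classifier into class probabilities. Gokcesu and Gokcesu [1] showed that, among monotone maps, a threshold minimizes the classification error and any other linear loss. Their recursive merger updates an optimal threshold in $O(\log N)$ time per sample. They conclude that this rate is optimal because it takes logarithmic time to rank a new score.

### B. The Cost of an Optimal Threshold

That argument assumes that every score must be ranked. However, a score far from all competitive thresholds only needs to be located roughly. This raises a question: how much of the order of the scores must be learned to know the optimal threshold exactly?

### C. Literature Review

*1) Optimal Thresholds:* Aronov et al. [2] give a worst-case $\Omega(N\log N)$ bound for the batch problem. They also give an $O(N+E\log E)$ algorithm, where $E$ is the minimum number of errors. This saves nothing at a constant noise rate. Tatti [3] maintains the ROC convex hull, and hence the optimal thresholds for all class weights, in $O(\log^2N)$ time per update. Streaming methods for decision trees [4], [5] seek approximately optimal splits.

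*2) Partial Sorting:* The cost of selecting several prescribed ranks is governed by the entropy of the gaps between them [6], [7]. Deferred data structures [8] and lazy search trees [9] postpone sorting until a query requires it. We borrow their unsorted bins and their entropy accounting. In our problem no ranks are prescribed, so their lower bounds do not apply.

*3) Instance-Dependent Bounds:* Our notion of optimality is the random-order instance optimality of Afshani, Barbay and Chan [10], with an additive error in place of a constant factor. Refining the interval with the most optimistic bound is the Piyavskii–Shubert rule of Lipschitz optimization [11]. Our lower bounds use the chain polytope [12], which Kahn and Kim [13] applied to sorting.

### D. Contributions

We obtain the following costs per sample. Each is both an upper and a lower bound, up to an additive constant. Logarithms are binary, and $\Delta(x)$ is the population excess loss of the threshold $x$.

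| Input | Failure probability | Comparisons per sample | Theorems |
|---|---|---|---|
| Any dataset, in random order | $0$ | $\frac1N\sum_k\log\frac{N+1}{1+h_k}$ | 1, 3 |
| Independent, any distribution | $0$ | $\mathbb E\log\frac1{\Delta(X)+N^{-1/2}}$ | 4 |
| Independent, worst distribution | $\delta$ | $\log\ln(1/\delta)$ | 5, 6 |

The last row assumes that $N$ is known and $2\le\ln(1/\delta)\le N^{1/3}$. In every row, an expected amortized running time of the order of one plus the stated cost is also achievable. To our knowledge, no earlier bound for the exact threshold is $o(\log N)$ per sample at a constant noise rate in the comparison model.

## II. The Excess Losses Bound the Number of Comparisons from Below

This section proves a lower bound for each individual dataset. We first fix the model.

### A. Problem Definition

We have $N$ samples, each with a score and a linear loss.

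1. The *pattern* $z=(z_1,\dots,z_N)$ lists the losses in increasing order of score. For the classification error, a label $y\in\{0,1\}$ has loss $1-2y$.
2. The *cut* $k\in\{0,\dots,N\}$ maps the $k$ smallest scores to $0$ and the others to $1$. Its loss is $S_N-S_k$, where $S_k=z_1+\dots+z_k$.
3. The *excess* of cut $k$ is $h_k=\max_jS_j-S_k$. A cut is optimal if its excess is zero.

**Assumption 1.** The scores are distinct and are accessed only by pairwise comparisons. The losses can be read freely.

**Assumption 2.** The losses lie in a fixed finite set $\mathcal Z\subset[-1,1]\setminus\{0\}$. We write $\beta=\min_{\zeta\in\mathcal Z}|\zeta|$.

After scaling, this covers class weights and finitely many sample weights. All constants depend only on $\mathcal Z$, and $C$ may change from line to line.

**Definition 1.** An algorithm reports a cut by naming the largest sample mapped to $0$, or one of the symbols $\pm\infty$. A *batch* algorithm reports once. A *sequential* algorithm reports after each arrival, for the samples seen so far. An algorithm, possibly randomized, is *exact* if its reports are optimal on every input.

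**Definition 2.** The *cost* of a pattern is
$$H(z)=\sum_{k=1}^N\log\frac{N+1}{1+h_k}.$$

### B. Lower Bound for Exact Algorithms

The comparisons of a run generate a partial order $P$ on the samples. We show that it is expensive to make nearby samples comparable, and then that an exact algorithm has to do so.

**Lemma 1.** *Let the scores $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. The losses may depend on them arbitrarily. Suppose an algorithm makes $T$ comparisons. Let $g_a$ be the distance from $U_a$ to the nearest score comparable with it in $P$, or $1$ if there is none. Then*
$$\mathbb ET\ge\mathbb E\sum_a\log(1/g_a)-O(N).$$

*Proof.* Fix the coins and a vector of losses, and run the resulting decision tree on uniform scores. The inputs that reach a leaf form the order polytope of its poset $P$. Call its volume $V$. Put
$$y_a=U_a-\max(\{0\}\cup\{U_b:b<_Pa\}),\qquad y'_a=\min(\{1\}\cup\{U_b:b>_Pa\})-U_a,$$
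so that $g_a\ge\min(y_a,y'_a)$. By Stanley's theorem [12], each of the maps $U\mapsto y$ and $U\mapsto y'$ is a volume-preserving bijection onto the chain polytope
$$K=\Big\{y\ge0:\ \sum_{a\in A}y_a\le1\text{ for every chain }A\Big\}.$$

Let $y^*$ maximize $\prod_ay_a$ over $K$. The box below $y^*$ lies in $K$, so $\prod_ay^*_a\le V$. First-order optimality gives $\sum_ay_a/y_a^*\le N$ on $K$. Hence, for every $f\ge0$,
$$\int_K\prod_af(y_a/y^*_a)\,dy\le e^N\Big(\prod_ay^*_a\Big)\Big(\int_0^\infty f(t)e^{-t}dt\Big)^N.$$
Taking $f=1$ gives $V\le e^N\prod_ay_a^*$. Taking $f(t)=\max(1,t^{-1/2})$ shows that $\prod_af(y_a/y_a^*)$ has mean at most $(3e)^N$ on the leaf, and the same holds for $y'$. For this $f$ we have $(y_a^*/g_a)^{1/2}\le f(y_a/y_a^*)f(y'_a/y_a^*)$. By Cauchy–Schwarz,
$$\mathbb E\Big[\prod_ag_a^{-1/4}\,\Big|\,\text{leaf}\Big]\le(3e^{5/4})^NV^{-1/4}.$$

Let $\Psi=2^{-T}\prod_ag_a^{-1}$. The inequalities of Jensen and Kraft give
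$$\mathbb E\Psi^{1/4}\le(3e^{5/4})^N\sum_{\text{leaves}}V\,(2^{-T}/V)^{1/4}\le(3e^{5/4})^N.$$
In the actual run, $\Psi^{1/4}$ is at most the sum of its values over all $|\mathcal Z|^N$ loss vectors. Thus $\mathbb E\Psi^{1/4}\le C^N$, and Jensen's inequality gives $\mathbb E\log\Psi\le O(N)$. ∎

We call an algorithm *completed* if it ends by comparing the reported sample, if there is one, with all the others. This adds at most $N$ comparisons.

**Lemma 2.** *Consider a run of a completed exact algorithm. Let $d_k$ be the distance from rank $k$ to the nearest rank comparable with it in $P$, or $N+1$ if there is none. Then*
$$H(z)\le\sum_k\log\frac{N+1}{d_k}+O(N).$$

*Proof.* Name the samples by their ranks. Let $S^*=\max_kS_k$, and let $Z^+$ be the sum of the positive losses. Every linear extension of $P$ produces the same run and maps the same samples to $0$. Every down-set of $P$ is a prefix of some linear extension. By exactness, every down-set therefore has total loss at most $S^*$.

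Build a network as follows. Join the source to each positive sample $b$ with capacity $z_b$. Join each negative sample $a$ to the sink with capacity $|z_a|$. Join $b$ to $a$ with infinite capacity if $a<_Pb$.

In a finite source–sink separation, consider the down-set generated by the positive samples on the source side. The capacity of the separation is at least $Z^+$ minus the total loss of this down-set. So there is a flow $(f_{ab})$ of value at least $Z^+-S^*$. Let $r_k$ be the unused capacity of sample $k$.

Cut $k$ misclassifies the negative samples $a\le k$ and the positive samples $b>k$. Their total capacity is $Z^+-S_k$. Each pair carrying flow has at least one misclassified end, and it has two if $a\le k<b$. Therefore
$$\sum_{a\le k<b}f_{ab}+\sum_{j\text{ misclassified by }k}r_j\le h_k.\tag{1}$$

Put $\psi_k=\log(1+d_k/(2+h_k))$. Dividing (1) by $1+h_k$ and summing over $0<k<N$ gives
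$$\sum_{a,b}f_{ab}\sum_{k=a}^{b-1}\frac1{1+h_k}\le N.$$
Since $|h_{k+1}-h_k|\le1$, the inner sum is at least $\ln(1+(b-a)/(2+h_j))$ for both $j=a$ and $j=b$. Also $d_a,d_b\le b-a$ whenever $f_{ab}>0$. Hence $\sum_k(|z_k|-r_k)\psi_k=O(N)$.

Let $k^*$ be an optimal cut. By (1), it correctly classifies every sample with $r_j>0$. Another cut therefore misclassifies all such samples that lie between it and $k^*$. Put $W_k=r_{k^*+1}+\dots+r_k$ for $k>k^*$, and $W_k=r_k+\dots+r_{k^*}$ for $k\le k^*$. Then (1) gives $W_k\le1+h_k$, so
$$\sum_kr_k\psi_k\le2\int_0^N\log\Big(1+\frac{N+1}s\Big)ds=O(N).$$
Adding the two bounds gives $\beta\sum_k\psi_k=O(N)$. The lemma follows because $\log(d_k/(1+h_k))\le1+\psi_k$. ∎

**Theorem 1.** *For every pattern $z$, every exact algorithm makes at least $H(z)-O(N)$ comparisons in expectation when the samples are presented in uniformly random order.*

*Proof.* Complete the algorithm. Draw independent uniform scores, and give the loss $z_k$ to the $k$-th smallest. The order statistics are independent of the presentation order, and two of them at rank distance $d$ have mean distance $d/(N+1)$. Given the order and the coins, Jensen's inequality shows that the sample of rank $k$ has $\mathbb E\log(1/g)\ge\log((N+1)/d_k)$. Now apply Lemmas 1 and 2. ∎

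Alternating labels have $h_k\le1$, so they require $N\log N-O(N)$ comparisons. The optimality claim of [1] thus holds in the worst case.

## III. Optimally Efficient Lazy Merger

We now apply the merger of [1] to unsorted bins in place of single samples.

**Definition 3.** The score line is divided into *bins* $(p,p']$, whose endpoints are observed scores or $\pm\infty$. Each bin stores its samples in an unsorted list. The *promise* of a bin is the total loss to its left plus the sum of its own positive losses. The *leader* is a bin with the largest promise.

The promise bounds the prefix sum at every cut in the bin, including its two ends. A group of consecutive bins is summarized by its total loss $\Sigma$ and its best promise $\Pi$, measured from the left end of the group. Adjacent groups merge as in [1]:
$$(\Sigma,\Pi),\ (\Sigma',\Pi')\ \longmapsto\ \big(\Sigma+\Sigma',\ \max(\Pi,\Sigma+\Pi')\big).\tag{2}$$
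A tree of these summaries identifies the leader without comparing scores.

### A. Batch Optimization

Start with a single bin, and repeat the following steps until a cut is reported.

1. If all losses in the leader are positive, report its right end. If all are negative, report its left end.
2. Otherwise, split the leader. If it has $m$ samples, partition it at the median of $\lceil\sqrt m\rceil$ random members. Retry until both parts have at least $m/4$ samples. If $m$ is below a suitable constant, sort the bin and halve it instead.

The reported cut attains the largest promise, so the algorithm is exact. The promise of the leader is at least the best prefix sum, and it exceeds each prefix sum inside the leader by at most $m$. Hence
$$\text{every cut in a leader of size }m\text{ has excess at most }m.\tag{3}$$

### B. Sequential Update

When a sample arrives, we find its bin, append it, and resume the steps above. The algorithm does not need to know $N$. There are two ways to find the bin, and they produce the same bins.

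1. *Weighted search* uses the Gilbert–Moore tree [14] for the current bin sizes. It finds a bin holding $m$ of the $n$ samples with at most $\log(n/m)+2$ comparisons.
2. *Splay search* keeps the bins and the summaries (2) in a splay tree [15].

The first gives the sharp comparison count, and the second gives the running time.

### C. Working Example

Let the scores $1,\dots,8$ have the losses $1,1,-1,-1,-1,1,-1,-1$. A split at $4$ gives two bins with promises $2$ and $1$. The left bin leads and is split at $2$. Both of its parts have a single sign and promise $2$, so the threshold $2$ is reported. The bin $(4,\infty]$ is not split, although it contains both signs. A new negative sample in this bin leaves the report unchanged. Two new positive samples raise its promise to $3$ and force a split.

### D. Complexity Analysis

Let $w_k$ be the final size of the bin that contains rank $k$, and put $W=\sum_k\log(N/w_k)$.

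**Lemma 3.** *For every arrival order, the lazy merger with weighted search makes at most $\mathbb EW+O(N)$ comparisons in expectation. With splay search, its expected time is $O(N+\mathbb EW)$. Both bounds also hold in batch.*

*Proof.* For $n$ samples in bins of sizes $m_b$, let $\Phi=\log(n!/\prod_bm_b!)$. It starts at $0$ and ends at most at $W$. An insertion into a bin of size $m$ raises $\Phi$ by $\log\frac{n+1}{m+1}$. This pays for all but three comparisons of the search.

In a split, let $x$ be the fraction of the bin at or below the pivot. Hoeffding's inequality gives $\mathbb E(x-\frac12)^2=O(m^{-1/2})$. A retry therefore has probability $O(m^{-1/2})$, and the split takes $m+O(\sqrt m)$ expected comparisons. It raises $\Phi$ by
$$\log\binom m{xm}\ge m-4m(x-\tfrac12)^2-\log(m+1),$$
which has mean $m-O(\sqrt m)$. Each split raises $\sum_b\sqrt{m_b}$ by $\Omega(\sqrt m)$. This sum never decreases and never exceeds $N$, so the $O(\sqrt m)$ terms total $O(N)$. This proves the comparison bound.

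For splay search, weight each bin by its size. By the access lemma [15], a search takes $O(1+\log(n/m))$ amortized time. Incrementing the weight at the root adds $O(1)$ to the splay potential. A split takes $O(m)$ expected time, plus $O(\log N)$ amortized time in the tree. There are fewer splits than final bins, and
$$\sum_b\log N\le\sum_b\big(m_b\log(N/m_b)+\log m_b\big)\le W+N.\qquad∎$$

**Theorem 2.** *On every input with pattern $z$, the batch lazy merger makes at most $H(z)+O(N)$ comparisons in expectation.*

*Proof.* Suppose the final bin of rank $k$ came from a leader of size $m$. By (3), $w_k\ge m/4\ge(1+h_k)/8$. The bound $w_k\ge(1+h_k)/8$ also holds if there was no split. Thus $W\le H(z)+3N$, and Lemma 3 applies. ∎

## IV. Sequential Calibration Costs No More Than Batch Calibration

A sequential algorithm also refines regions that are competitive only for a while. In a hostile order, this is expensive. The pattern that repeats $(1,1,1,-1)$ has $H(z)=O(N)$. Yet if an alternating half of it arrives first, Theorem 1 forces $\Omega(N\log N)$ comparisons. This section shows that the extra cost is only $O(N)$ in random order.

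### A. Few Cuts Are Ever Nearly Optimal

Fix $z$, and give rank $i$ an independent uniform arrival time $\tau_i\in(0,1)$. At time $\theta$, the prefix sums are
$$S_k(\theta)=\theta S_k+M_k(\theta),\qquad M_k(\theta)=\sum_{i\le k}z_i(\mathbf 1[\tau_i\le\theta]-\theta),$$
and the excesses are $h_k(\theta)=\max_jS_j(\theta)-S_k(\theta)$.

**Definition 4.** For $\sigma\in\{\frac14,\frac18,\dots\}$, the intervals $[\sigma,2\sigma]$ and $[1-2\sigma,1-\sigma]$ are the *early* and *late windows* of width $\sigma$. For a window $J$, we write $\|V\|=\sup_{\theta\in J}|V(\theta)|$. A cut $k$ is *$u$-contested in $J$* if some time $\theta\in J$ and some cut $k'$ satisfy
$$|k-k'|\le uN,\qquad1+h_{k'}(\theta)\le\sqrt{u\sigma N}.$$

The windows cover $(0,1)$.

**Lemma 4.** *Let $V_j(\theta)=\sum_{i\le j}\zeta_i(\mathbf 1[\tau_i\le\theta]-\theta)$ with $\beta\le|\zeta_i|\le1$. There are constants $c_0>0$ and $C_0\ge1$ such that, for every window $J$ of width $\sigma$:*

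*(a) $\mathbb E\max_{j\le d}\|V_j\|^2\le64\sigma d$.*

*(b) If $\sigma d\ge C_0$, then $\inf_JV_d\ge10\sqrt{\sigma d}$ with probability at least $c_0$.*

*Proof.* Replacing $(\tau_i,\zeta_i)$ by $(1-\tau_i,-\zeta_i)$ exchanges early and late windows, so let $J=[\sigma,2\sigma]$. The process $V_d(\theta)/(1-\theta)$ is a martingale in $\theta$. Its variance at $2\sigma$ is at most $4\sigma d$. The conditional variance of its increment over $J$ is also at most $4\sigma d$.

Doob's inequality gives $\mathbb E\|V_d\|^2\le16\sigma d$. Since $\|V_j\|$ is a submartingale in $j$, a second application gives (a).

The variable $V_d(\sigma)$ has bounded summands and variance at least $\frac34\beta^2\sigma d$. By the Berry–Esseen theorem, it exceeds $24\sqrt{\sigma d}$ with probability at least $2c_0$, for suitable $c_0$ and $C_0$. Given this event, Kolmogorov's inequality keeps the martingale above $20\sqrt{\sigma d}$ on $J$ with probability at least $3/4$. Since $1-\theta\ge1/2$, (b) follows. ∎

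**Lemma 5.** *There is a constant $c\in(0,\frac12]$ with the following property. For every pattern and every $u>0$, there are numbers $p_u(k)$ with $\sum_kp_u(k)\le CNu^c$ such that, for every window $J$,*
$$\Pr(k\text{ is }u\text{-contested in }J)\le p_u(k).$$

*Proof.* If $uN<1$, take $p_u=0$. If $C_0u>1$, take $p_u=1$. Assume that neither holds.

Let $16^D$ be the least power of $16$ above $N$, and put $\ell_r=16^{D-r}$. The *blocks* of depth $r$ are the nonempty sets of cuts in the intervals $[s\ell_r,(s+1)\ell_r)$, for integers $s$. Fix the largest $r\le D$ with $\ell_r\ge C_0uN$. A cut can be contested only if $u\sigma N\ge1$, so we may assume $\sigma\ell_r\ge C_0$.

*Step 1: rivals at many scales.* In every block, choose a cut that maximizes $S_k$. Call a child block *far* if it neither contains the chosen cut of its parent nor is adjacent to the child that does. At most three children of a block are not far. For a block $B$ of depth $r$, let $q(B)$ count the far blocks among $B$ and its ancestors.

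If the block of depth $s$ in this chain is far, then the chosen cut of its parent lies at a distance between $\ell_s$ and $16\ell_s$ from $B$. Its prefix sum is at least every $S_k$ with $k\in B$. Among these cuts, keep the largest class with a common side of $B$ and a common parity of $s$. This leaves $n\ge q(B)/4$ cuts $k_1,\dots,k_n$. Their distances from $B$ satisfy $d_1\ge\ell_r$ and $d_i\ge16d_{i-1}$.

*Step 2: some rival usually beats $B$ throughout $J$.* Put
$$A_i=\max_{k\in B}\|M_{k_i}-M_k\|/\sqrt{\sigma d_i},\qquad V^{(i)}=M_{k_i}-M_{k_{i-1}}.$$
For $i\ge2$, the process $V^{(i)}$ is independent of everything with a smaller index. Lemma 4(a) gives
$$\mathbb EA_1\le12,\qquad\mathbb E[A_i\mid\text{past}]\le A_{i-1}/4+8.$$

Say that rival $i\ge2$ *wins* if $A_{i-1}\le32$ and $\inf_JV^{(i)}>9\sqrt{\sigma d_i}$. In that case, for all $k\in B$ and $\theta\in J$,
$$h_k(\theta)\ge M_{k_i}(\theta)-M_k(\theta)>9\sqrt{\sigma d_i}-32\sqrt{\sigma d_{i-1}}\ge\sqrt{\sigma\ell_r}.\tag{4}$$
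The process $V^{(i)}$ has at least $\frac{15}{16}d_i$ terms. By Lemma 4(b), rival $i$ wins with conditional probability at least $c_0$ whenever $A_{i-1}\le32$.

Let $K=32/c_0$. Let $Y_i=K+A_i$ if no rival up to $i$ wins, and $Y_i=0$ otherwise. Suppose $Y_{i-1}>0$. If $A_{i-1}\le32$, the conditional mean of $Y_i$ is at most $(1-c_0)K+16=K-16$. If $A_{i-1}>32$, it is at most $K+A_{i-1}/2$. In both cases it is at most $\rho Y_{i-1}$, where $\rho=(K+16)/(K+32)<1$. Hence the probability that no rival wins is at most
$$p(B)=C\rho^{q(B)/4}.$$
This bound is trivial for $n\le1$, and it does not depend on $J$.

*Step 3: summation.* By induction on the depth,
$$\sum_Bp(B)\le C(3+13\rho^{1/4})^r\le C\,16^{(1-c)r}$$
for some $c\in(0,\frac12]$. Let $p_u(k)$ be the sum of $p(B)$ over the block of $k$ and its two neighbors. Since $\ell_r\ge uN$, (4) shows that $p_u(k)$ bounds the required probability. Finally,
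$$\sum_kp_u(k)\le3\ell_r\sum_Bp(B)\le CN16^{-cr},\qquad16^{-r}\le16C_0u.\qquad∎$$

### B. Optimality for Random Arrivals

**Theorem 3.** *For every pattern $z$ arriving in uniformly random order, the sequential lazy merger with weighted search makes at most $H(z)+O(N)$ comparisons in expectation. With splay search, its expected time is $O(N+H(z))$.*

*Proof.* We show that, for every integer $x\ge7$,
$$\sum_k\Pr\big(w_k\le2^{-x}(1+h_k)\big)\le CN2^{-cx/2}.\tag{5}$$
Summing over $x$ then gives $\mathbb EW\le H(z)+O(N)$, and Lemma 3 completes the proof.

Fix $k$, and suppose that $w_k\le w=\lfloor2^{-x}(1+h_k)\rfloor$. Then $w_k<N$, so the final bin of $k$ was created by a split. Say that a leader of size $m$ was split at a time $\theta$ in a window $J$. Let $n_J$ count the ranks at distance less than $w$ from $k$ that arrive by the end of $J$. The new bin had at least $m/4$ samples, so $n_J\ge m/4$. By (3), the following event occurs:
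$$E_J=\{1+h_k(\theta)\le8n_J\text{ for some }\theta\in J\}.$$

Put $\mu=(1+h_k)\min J$ and $\nu=\sqrt{\sigma N}$. Since $\max J\le2\min J$, we have
$$\mathbb En_J\le4\cdot2^{-x}\mu,\qquad\operatorname{Var}n_J\le2\nu^2.$$
Define the integer $i$ by $2^i\le\mu/\nu<2^{i+1}$. Along the early windows, and also along the late ones, $\mu/\nu$ is monotone and changes by a factor of at least $\sqrt2$ at each step. So, for fixed $k$, each $i$ arises from at most four windows.

*Case $i>x/2$.* We have $1+h_k(\theta)\ge\mu-2\max_j\|M_j\|$ on $J$. Thus $E_J$ requires $\max_j\|M_j\|\ge\mu/4$ or $n_J\ge\mu/16$. Since $\mathbb En_J\le\mu/32$, Lemma 4(a) and Chebyshev's inequality give $\Pr(E_J)\le C4^{-i}$.

*Case $i\le x/2$.* Let $u=2^{i-x}$, so that $\mathbb En_J\le8u\nu$. By Markov's inequality, $8n_J>\sqrt u\,\nu$ has probability at most $64\sqrt u$. Outside this event, $E_J$ makes $k$ $u$-contested in $J$. Hence $\Pr(E_J)\le64\sqrt u+p_u(k)$.

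Sum these bounds over the windows and then over $k$. By Lemma 5, the total is at most
$$CN\Big(\sum_{i>x/2}4^{-i}+\sum_{i\le x/2}2^{c(i-x)}\Big),$$
which gives (5). ∎

### C. Extension to Independent Samples

Now let the samples be independent copies of a pair $(X,Z)$, where $X$ has no atoms. Put
$$G(x)=\mathbb E\big[Z\,\mathbf 1[X\le x]\big],\qquad\Delta(x)=\sup G-G(x).$$
Given the pattern, the arrival order is uniform.

We will use the following *extended stream*. Continue the stream to $4N$ samples. Give the $n$-th sample the time $\theta_n$, which is the $n$-th smallest of $4N$ independent uniform variables. Given the pattern of all $4N$ samples, we are in the setting of Lemma 5.

**Theorem 4.** *The optimal expected number of comparisons of an exact algorithm, batch or sequential, is*
$$N\,\mathbb E\log\frac1{\Delta(X)+N^{-1/2}}\pm O(N),$$
*uniformly over all distributions.*

*Proof.* By Theorems 1 and 3, it suffices to evaluate $\mathbb EH(z)$. Let $R$ be the largest deviation of the empirical prefix sum at $x$ from $NG(x)$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each loss value, gives $\mathbb ER=O(\sqrt N)$.

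If rank $k$ has score $x$, then $|h_k-N\Delta(x)|\le2R$. So $\max(1+h_k,\sqrt N)$ and $N\Delta(x)+\sqrt N$ agree within the factor $2+2R/\sqrt N$. The logarithm of this factor has bounded mean. It remains to prove
$$\mathbb E\sum_k\log\frac{\max(1+h_k,\sqrt N)}{1+h_k}=O(N).\tag{6}$$

In the extended stream, $\theta_N\in[\frac18,\frac12]$ except with probability $e^{-\Omega(N)}$. The exceptional event contributes $O(1)$ to (6). Outside it, a sample with $1+h_k\le2^{-j}\sqrt N$ has an extended rank that is $(2\cdot4^{-j})$-contested in $[\frac18,\frac14]$ or in $[\frac14,\frac12]$. By Lemma 5, the expected number of such ranks is $O(N4^{-cj})$. Summing over $j\ge0$ gives (6). ∎

Thus the cost per sample stays bounded exactly when $\mathbb E\log(1/\Delta(X))<\infty$. For example, let $X$ be uniform on $[0,1]$ with $\Pr(y=1\mid X)=X$. Then $\Delta(x)=(x-\frac12)^2$, so the cost is bounded, although about a quarter of the samples are misclassified. For fair labels independent of the scores, $\Delta=0$ and the cost per sample is $\frac12\log N\pm O(1)$.

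## V. Failure Probability δ Costs log ln(1/δ) Comparisons per Sample

On pure noise, an exact algorithm spends most of its comparisons ruling out very unlikely arrangements inside its bins. This section determines how much a small failure probability saves.

### A. Problem Definition

The samples are independent, as in Section IV-C. Their distribution is unknown, and $N$ is known. Let $\lambda=\ln(1/\delta)\ge2$.

**Definition 5.** An algorithm is *$\delta$-reliable* for a distribution if, with probability at least $1-\delta$, all of its reports are exactly optimal.

### B. Lower Bound for Reliable Algorithms

**Theorem 5.** *Let the scores be uniform on $[0,1]$, and let the losses be independent fair signs. Every $\delta$-reliable algorithm, even in batch, makes at least $N\log\min(\lambda,\sqrt N)-O(N)$ comparisons in expectation.*

*Proof.* Complete the algorithm, and put $\Lambda=\min(\lambda,\sqrt N)$. Fix an interval $I\subset[0,1]$. Call a sample in $I$ *free* if it is never compared with another sample in $I$. Let $F$ be the number of free samples.

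Let $\mathcal G$ be generated by the coins, the losses, the set of free samples, and the scores of all other samples. Moving the free samples within $I$ changes no comparison outcome. So $\mathcal G$ determines the reported prefix sum $S_{\rm out}$, and given $\mathcal G$ the free scores are independent and uniform on $I$. The prefix sum $S_{\rm mid}$ at the midpoint of $I$ therefore deviates from its conditional mean by $\operatorname{Bin}(F,\frac12)-F/2$.

Let $\bar R=\mathbb E[\max_kS_k-\min_kS_k\mid\mathcal G]$. The prefix sums form a simple random walk, so $\mathbb E\bar R^2=O(N)$. Also $S_{\rm out}-\mathbb E[S_{\rm mid}\mid\mathcal G]\le\bar R$. Hence the report is wrong whenever the deviation exceeds $\bar R$.

By Stirling's formula, there are constants $c_1,C_1>0$ such that
$$\Pr\big(\operatorname{Bin}(F,\tfrac12)>F/2+s\big)\ge c_1e^{-C_1s^2/F}\qquad(F\ge1,\ 0\le s\le F/8).$$
On the event $F\ge\max(1,\,8\bar R,\,2C_1\bar R^2/\lambda)$, the conditional failure probability is thus at least $c_1e^{-\lambda/2}$. This event therefore has probability at most $e^{-\lambda/2}/c_1$, and
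$$\mathbb EF\le C\big(\sqrt N+N/\lambda+Ne^{-\lambda/2}\big)\le CN/\Lambda.$$

Apply this bound to the $2^j$ dyadic intervals of length $2^{-j}$. In the notation of Lemma 1, a sample with $g_a>2^{-j}$ is free in its interval. Hence
$$\mathbb E\sum_a\log(1/g_a)\ge\sum_{j=1}^{\lfloor\log\Lambda\rfloor}\big(N-C2^jN/\Lambda\big)\ge N\log\Lambda-O(N).$$
Lemma 1 completes the proof. ∎

### C. Sequential Update

We replace the promise by a confidence bound. As in multilevel Monte Carlo [16], finer scales are estimated from sparser subsamples. Assume that $\lambda\le N^{1/3}$. We may also assume that $N$ is large, since otherwise the exact merger suffices.

1. *Pilot.* Process the first $n_0=\lceil N^{0.95}\rceil$ samples exactly, using (2) on a balanced tree of single samples. This takes $O(N)$ time. Their quantiles are the keys of a complete binary search tree of depth $D=\lfloor0.6\log N\rfloor$. Each node of this tree is a score interval.

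2. *Heights.* Each sample $a$ draws an independent height $\eta_a$ with $\Pr(\eta_a\ge l)=(4/5)^l$. It remembers the outcomes of its comparisons with the keys.

3. *Frontier.* A set of nodes that partitions the line is called the *frontier*. Each sample descends to its frontier node and then $\eta_a$ levels further, stopping if it reaches a leaf. The total losses of the frontier nodes are known exactly.

4. *Estimates.* Let $v$ be a frontier node of depth $j$. For a node $v'$ that lies $l$ levels below $v$, estimate its total loss by
$$(5/4)^l\sum_{a\in v',\ \eta_a\ge l}z_a.$$
Estimate the loss from the left end of $v$ to the left end of a leaf by adding the estimates of the left siblings along the path. Let $\widehat M_v$ be the maximum of these sums over the leaves below $v$.

5. *Values.* The *value* of $v$ is the total loss to its left plus $\widehat M_v+s_j$. Here, for a large constant $C_2$,
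$$s_j=C_2\Big(\sqrt{N2^{-j}(\lambda+j)}+N^{0.4}\Big).$$

6. *Opening.* Opening an internal node replaces it in the frontier by its children and builds their estimates. Opening a leaf stores its samples exactly, as in the pilot. The value of an opened leaf is its best prefix sum. After each arrival, open the node of largest value until that node is an opened leaf. Then report its best cut.

7. *Epochs.* Epoch $i\ge0$ consists of the arrivals $n>n_0$ with $N2^{-i-1}<n\le N2^{-i}$. At the start of each epoch, reset the frontier to the root, keeping all samples.

Rule (2) maintains both $\widehat M_v$ and the largest value. Nodes below the frontier that no sample has reached have zero summaries and are not stored.

### D. Complexity Analysis

We work in the extended stream. Call a run *good* if the following conditions hold.

- (G1) Each leaf contains at most $16N2^{-D}$ of the $4N$ samples.
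- (G2) $n/(8N)\le\theta_n\le n/(2N)$ for all $n_0\le n\le N$.
- (G3) For each frontier node $v$ of depth $j$, $\widehat M_v$ is always within $s_j$ of the best prefix sum in $v$, measured from its left end.

**Lemma 6.** *A run is good with probability at least $1-3\delta^2$. In a good run all reports are optimal, and a node of depth $j$ is opened only when it contains a cut of excess at most $2s_j$.*

*Proof.* We have $n_02^{-D}\ge N^{0.35}$. Apply Chernoff's bound on a grid of population quantiles. Except with probability $e^{-\Omega(N^{0.35})}$, every interval of mass $2\cdot2^{-D}$ contains more than $n_02^{-D}+1$ pilot samples and at most $16N2^{-D}$ samples in all. Each leaf then has mass at most $2\cdot2^{-D}$, which gives (G1). Chernoff's bound also gives (G2), except with probability $e^{-\Omega(n_0)}$. These two failure probabilities sum to at most $\delta^2$.

Condition on a stream that satisfies (G1). Consider the estimate for a node of depth $d$ at a level $l\in\{1,\dots,d\}$. By Hoeffding's maximal inequality, the probability that its error ever exceeds
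$$(5/4)^l\sqrt{16N2^{-d}(\lambda+d)}$$
is at most $2e^{-2\lambda-2d}$. The union bound over all nodes and levels is $2\delta^2\sum_dd\,2^de^{-2d}\le2\delta^2$.

Since $5/4<\sqrt2$, these error bounds sum to $O(\sqrt{N2^{-j}(\lambda+j)})$ along any path below depth $j$. Within a leaf, the prefix sum changes by at most $32N^{0.4}$. This proves (G3).

By (G3), the value of a node is at least its best prefix sum and exceeds it by at most $2s_j$. The last two claims follow. ∎

**Theorem 6.** *Let $2\le\ln(1/\delta)\le N^{1/3}$. There is a sequential algorithm that is $\delta$-reliable for every distribution and makes at most*
$$N\log\ln(1/\delta)+O(N)$$
*comparisons in expectation. Its expected time is $O(N\log\ln(1/\delta))$.*

*Proof.* By (G2), epoch $i$ lies within the three early windows that cover $[2^{-i-4},2^{-i-1}]$. Put $u=36\cdot2^is_j^2/N$. Let $\mathcal A_{ij}$ be the set of samples, among the first $N2^{-i}$, whose extended rank is $u$-contested in one of these windows. This set does not depend on the heights.

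Suppose that a good run opens a node of depth $j$ in epoch $i$. The node spans at most $16N2^{-j}\le4uN$ ranks. By Lemma 6, it contains a cut with
$$1+h\le3s_j\le\sqrt{4u\sigma N}.$$
Hence all of its samples that arrive by the end of the epoch belong to $\mathcal A_{ij}$. Apply Lemma 5, and bound a minimum by a geometric mean:
$$\mathbb E|\mathcal A_{ij}|\le\min\big(N2^{-i},\,CN(2^is_j^2/N)^c\big)\le CN2^{-i/4}(s_j^2/N)^{c/2}.$$

Let $j_0=\lceil\log\lambda\rceil$. For $j=j_0+x$, we have $s_j^2/N=O((2+x)2^{-x}+N^{-0.2})$. Also $s_D^2/N=O(N^{-0.2})$. Therefore
$$\sum_i\sum_{j=j_0}^D\mathbb E|\mathcal A_{ij}|=O(N),\qquad\log N\sum_i\mathbb E|\mathcal A_{iD}|=O(N).\tag{7}$$

A sample is compared only with the keys on its own path, and at most once with each. In a good run, sample $a$ meets at most
$$j_0+\eta_a+\#\{(i,j):j\ge j_0,\ a\in\mathcal A_{ij}\}$$
keys. By (7), these comparisons and those inside the opened leaves contribute at most $N\log\lambda+O(N)$ to the expectation.

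In each epoch, sample $a$ takes $O(1+\eta_a)$ time at the root and at each opened internal node that contains it. An opening also updates at most $D$ ancestors. This cost is covered, because every node contains more than $D$ pilot samples. The numbers of samples present in the epochs sum to at most $2N$. By (7) and the independence of the heights, good runs contribute at most $C_3N\log\lambda$ to the expected time, for a constant $C_3$.

Finally, stop and declare failure if the running time reaches $2C_3N\log\lambda/\delta$. By Markov's inequality, the probability that a run is good and is stopped is at most $\delta/2$. The total failure probability is at most $3\delta^2+\delta/2\le\delta$. Runs that are not good now contribute $O(\delta N\log\lambda)=O(N)$ to both expectations. ∎

## VI. Conclusion

The excess losses of a dataset determine the comparison cost of its optimal threshold, up to a constant per sample. In random order, maintaining the threshold after every arrival costs no more, to this precision, than finding it once at the end. On independent samples, a fixed failure probability reduces the cost per sample to a constant for every distribution. A failure probability of $1/N$ gives $\log\log N+O(1)$.

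The time bounds are amortized, so a single update can still be slow. The result for $\delta>0$ is tight for the worst distribution, and we have not determined the cost of each individual distribution in that case.
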